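# Convergence below the step size for the subgradient method on nondegenerate minmax location problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the subgradient method with steps of order $k^{-\theta}$ for minimizing a finite maximum of convex Lipschitz functions on $\mathbb R^d$, as in the generalized Sylvester problem. The standard error bounds stop at the order of the step size. We assume that the minimizer is nondegenerate, with $m+1$ smooth active functions, that $0<\theta\le1$ (with $\theta<1$ if $m<d$), and that the simplex of active gradients satisfies a facet condition. This condition holds for non-obtuse simplices, for unweighted Euclidean location problems with at most three active targets, and for every nondegenerate problem after a linear change of variables.

For the steps $ck^{-\theta}$ and almost every vector of multipliers, the rescaled iterates, projected onto the span of the active gradients, are equidistributed in a lattice tile, and the error of the best value is $O(k^{-\theta(1+1/(m+1))+\varepsilon})$. For almost every step sequence in an arbitrarily narrow band this error is $k^{-\theta-1/m+o(1)}$, provided that $m=d$ or $\theta\ge1/m$. The Bădoiu–Clarkson iteration has the exact best-iterate rate $k^{-3/2+o(1)}$ on almost every point set whose smallest enclosing ball has three support points. The facet condition cannot be dropped: there is no gain on an open set of four-point Sylvester problems in $\mathbb R^3$.

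**Keywords** Minmax location problem · Sylvester problem · Minimal time function · Subgradient method · Exact convergence rate · Rotation of a torus

## 1 Preliminaries

This paper concerns the problem

$$(P)\qquad \bar f=\min_{x\in\mathbb R^d}f(x),\qquad f=\max_{0\le i\le n}f_i ,$$

with convex functions $f_i$. When $f_i$ is the distance to a convex target, $(P)$ is the generalized Sylvester problem. Grad and Wilfer [11] extended it to perturbed minimal time functions, derived its conjugate dual, and compared a proximal splitting method with the subgradient method used in [15], namely

$$x_{k+1}=x_k-\alpha_kw_k,\qquad w_k\in\partial f_{i_k}(x_k),\qquad f_{i_k}(x_k)=f(x_k).\tag{1}$$

The output of (1) is the best value $V_k=\min_{j\le k}f(x_j)$.

Their experiments show something that the theory of (1) does not account for. In [11, Table 4] the rule $\alpha_k=1/\sqrt{k+1}$ reaches the accuracy $10^{-4}$ after 70,752 iterations, when each step is still almost forty times longer than that. The classical estimate [16]

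$$V_k-\bar f\le\frac{\|x_1-\bar x\|^2+M^2\sum_{j\le k}\alpha_j^2}{2\sum_{j\le k}\alpha_j},$$

where $\bar x$ is a minimizer and $\|w_j\|\le M$, is never smaller than $M^2\alpha_k/2$ for decreasing steps.

We show that the best value can be smaller than the step size by a power of $k$, and we determine this power in two settings. Suppose that $\bar x$ is nondegenerate with $m+1$ active functions, and that the steps are of order $k^{-\theta}$, where $0<\theta\le1$ and $\theta<1$ if $m<d$. Under the facet condition (F) of Sect. 2.2 we prove the following.

- For $\alpha_k=ck^{-\theta}$ and Diophantine multipliers, the rescaled iterates have a limit law and $V_k-\bar f=O(\alpha_k^{1+1/(m+1)-\varepsilon})$ (Theorem 3.1).
- For any $b>1$ and almost every sequence with $ck^{-\theta}\le\alpha_k\le bck^{-\theta}$, the error is $k^{-\theta-1/m}$ up to logarithms, if $x_1\ne\bar x$ and either $m=d$ or $\theta\ge1/m$ (Theorem 3.2). No arithmetic hypothesis is needed here.
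- The deterministic iteration of Bădoiu and Clarkson [4], which is (1) for squared distances with $\alpha_k=1/(k+1)$, has error $k^{-1-1/m+o(1)}$ for almost every point set with $m\ge2$, in any dimension (Theorem 3.3).

Condition (F) can always be arranged by a linear change of variables (Proposition 3.1), and it cannot be omitted (Theorem 4.1).

For these step rules, growth conditions yield bounds of order $\alpha_k$ [14]. Sharp worst-case results for the last iterate and for constant steps are given in [5,9,18]. The oscillations of (1) are described qualitatively in [7], and the attraction of stochastic iterates to an active manifold is quantified in [8]. Geometrically decreasing steps give linear convergence at a sharp minimum if they are tuned to the problem [10]; our subject is the usual untuned rules. The only study of errors far below such steps that we know of is [6]. It treats greedy signed harmonic sums, that is, the case $f(x)=|x|$, $\alpha_k=1/k$.

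The mechanism behind our results is that, modulo a lattice, the rescaled iteration is asymptotically a rotation of a torus. Its rotation vector consists of the Lagrange multipliers. For autonomous piecewise translations this observation is known from error diffusion [1,2], sigma-delta quantization [12] and herding [17]. The relation of herding to conditional gradients is explained in [3].

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_0,\dots,e_m$ is the standard basis of $\mathbb R^{m+1}$, and $\square$ denotes infimal convolution. Constants in $O(\cdot)$ may depend on the problem, the step rule, $\varepsilon$ and the run, unless they are called uniform.

## 2 Nondegenerate minmax problems

### 2.1 Properties of the rescaled iteration

Let the functions $f_i$ be convex and Lipschitz. Number them so that those active at the minimizer $\bar x$ are $f_0,\dots,f_m$, where $m\ge1$. We assume that $\bar x$ is *nondegenerate* in the following sense.

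- **(N1)** $f_0,\dots,f_m$ have Lipschitz gradients near $\bar x$.
- **(N2)** The vectors $g_i=\nabla f_i(\bar x)$ are affinely independent, and $\sum_{i=0}^m\lambda_ig_i=0$ with $\lambda_i>0$ and $\sum_i\lambda_i=1$.
- **(N3)** For some $\mu>0$ one has $f(x)\ge\bar f+\mu\|x-\bar x\|^2$ near $\bar x$.

Let $\Delta=\operatorname{conv}\{g_0,\dots,g_m\}$, let $E$ be its $m$-dimensional linear span, and let $P$ be the orthogonal projection onto $E$. Put $\sigma(u)=\max_i\langle g_i,u\rangle$. By (N2) there is $\delta>0$ with $\sigma(u)\ge\delta\|u\|$ on $E$. Convexity and (N1) give, near $\bar x$,

$$\sigma(P(x-\bar x))\le f(x)-\bar f\le\sigma(P(x-\bar x))+O(\|x-\bar x\|^2).\tag{2}$$

In particular, (N3) is automatic when $m=d$.

Each $u\in E$ has a unique representation $u=\sum_i\xi_i(u)g_i$ with $\sum_i\xi_i(u)=0$. The map $\xi$ is linear, and $\xi(g_i)=e_i-\lambda$.

The steps have the form

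$$\alpha_k=s_k\tau_k,\qquad\tau_k=ck^{-\theta},\qquad1\le s_k\le b,\tag{3}$$

where $c>0$, $0<\theta\le1$, and $\theta<1$ if $m<d$. The *rescaled iterates* are $u_k=P(x_k-\bar x)/\tau_k$.

A sequence $(u_j)$ in $E$, with indices $i_j\in\{0,\dots,m\}$ and steps $s_j\in[1,b]$, is called an *$\eta$-orbit* if

$$\|u_{j+1}-u_j+s_jg_{i_j}\|\le\eta,\qquad\langle g_{i_j},u_j\rangle\ge\sigma(u_j)-\eta .\tag{4}$$

It is *exact* if $\eta=0$.

**Lemma 2.1** *Let $\eta$ be sufficiently small.*

*(a) Every $\eta$-orbit satisfies $\|u_{j+1}\|\le\max\{\|u_j\|-\delta/2,\,R_0\}$, where $R_0$ depends only on $\delta$, $b$ and $\max_i\|g_i\|$.*

*(b) For every $R$ there is $T$ with the following property. A sequence that satisfies the first inequality of (4) and stays in the ball of radius $R$ for $T$ steps uses every index during these steps.*

*Proof* (a) For large $\|u_j\|$ we have

$$\|u_j-s_jg_{i_j}\|^2\le\|u_j\|^2-2(\delta\|u_j\|-\eta)+b^2\max_i\|g_i\|^2\le(\|u_j\|-3\delta/4)^2 .$$

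It suffices to take $\eta\le\delta/4$.

(b) If $i_j\ne i$, then $\xi_i(u_{j+1})-\xi_i(u_j)\ge\lambda_i-O(\eta)\ge\lambda_i/2$, whereas $\xi_i$ is bounded on the ball. □

**Lemma 2.2** *Every run of (1) with steps (3) satisfies $\|x_k-\bar x\|=O(\tau_k)$.*

*Proof* We use two facts about nonnegative sequences $(r_k)$. Their hypotheses are needed only for large $k$.

(A) Let $\beta_k,\eta_k>0$ satisfy $\beta_{k+1}/\beta_k\to1$, $\sum\eta_k=\infty$ and $\beta_k-\beta_{k+1}=o(\eta_k)$. Suppose that $r_{k+1}\le r_k+\beta_k$ always, and that $r_{k+1}\le r_k-\eta_k$ whenever $r_k\ge\beta_k$. Then eventually $r_k\le3\beta_k$. Indeed, $r_k<\beta_k$ infinitely often, and the bound $r_k\le3\beta_k$ passes from $k$ to $k+1$ in either case.

(B) If $\theta<1$ and $r_{k+T}\le(1-c_1\tau_k)r_k+C\tau_k^2$ for a fixed $T$ and $c_1>0$, then $r_k=O(\tau_k)$. This follows by induction, since $\tau_k-\tau_{k+T}=o(\tau_k^2)$.

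The subgradient inequality gives

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-2\alpha_k(f(x_k)-\bar f)+M^2\alpha_k^2 .\tag{5}$$

By (N3) and convexity, $f-\bar f$ is bounded away from zero outside each neighbourhood of $\bar x$. So (A), with an arbitrarily small constant $\beta_k$, gives $x_k\to\bar x$. Hence $i_k\le m$ for large $k$, and $w_k=g_{i_k}+o(1)$. If $m<d$, then (5), (N3) and (B) also give $\|x_k-\bar x\|^2=O(\tau_k)$.

Write $x_k-\bar x=v_k+t_k$ with $v_k\in E$ and $t_k\perp E$. The choice of $i_k$ implies $\langle g_{i_k},v_k\rangle\ge\sigma(v_k)-O(\|x_k-\bar x\|^2)$. Both for $m=d$ and for $m<d$ it follows that $\langle w_k,v_k\rangle\ge\delta\|v_k\|/2-O(\tau_k)$. Therefore

$$\|v_{k+1}\|^2\le\|v_k\|^2-\delta\tau_k\|v_k\|+O(\tau_k^2).$$

Thus $\|v_{k+1}\|\le\|v_k\|-\delta\tau_k/4$ whenever $\|v_k\|\ge C\tau_k$, for a large constant $C$. By (A), $v_k=O(\tau_k)$. This finishes the case $m=d$.

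Let $m<d$. By Lemma 2.1(b), there is $T$ such that eventually every index occurs in any $T$ consecutive steps. For $k\le j<k+T$ we have $x_j=\bar x+t_k+O(\tau_k)$, so

$$t_{k+T}=t_k-\sum_{j=k}^{k+T-1}\alpha_j(I-P)\nabla f_{i_j}(\bar x+t_k)+O(\tau_k^2).$$

For small $t\perp E$ and every $i\le m$, convexity gives

$$\langle\nabla f_i(\bar x+t),t\rangle\ge f_i(\bar x+t)-\bar f\ge\langle g_i,t\rangle=0 .$$

By (N3), the middle term is at least $\mu\|t\|^2$ for some $i\le m$. Moreover, $(I-P)\nabla f_i(\bar x+t)=O(\|t\|)$. Hence $\|t_{k+T}\|\le(1-c_1\tau_k)\|t_k\|+O(\tau_k^2)$ for some $c_1>0$, and (B) applies. □

We shall use the following consequence of (N1) and of $\tau_j/\tau_{j+1}=1+O(\tau_j)$. For large $k$, as long as $j\ge k$ and $\|x_j-\bar x\|\le R\tau_j$,

$$\text{the rescaled iterates }u_j\text{ form a }C_R\tau_k\text{-orbit},\tag{6}$$

where $C_R$ does not depend on the run.

### 2.2 The facet condition

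Let $F_i=\operatorname{conv}\{g_j:j\ne i\}$. The *facet condition* is

$$\textbf{(F)}\qquad\langle g_i,v\rangle<\sigma(v)\quad\text{for all }i\text{ and all }v\in F_i .$$

If the $g_i$ have equal norms, it says that each point of a facet is closer to some vertex of that facet than to the opposite vertex. By compactness and homogeneity, (F) yields $\gamma>0$ such that

$$\sigma(v)-\langle g_i,v\rangle\ge\gamma\sum_jq_j\quad\text{whenever }v=\sum_jq_jg_j,\ q\ge0,\ q_i=0.\tag{7}$$

**Proposition 2.1** *Condition (F) holds in each of the following cases:*

*(a) $\Delta$ has no obtuse dihedral angle;*

*(b) $\langle g_i,g_j\rangle\le0$ for all $i\ne j$, in particular if $m=1$;*

*(c) $m=2$ and the $g_i$ have equal norms.*

*Proof* (a) Write $\xi_i(u)=\langle\nu_i,u\rangle$ with $\nu_i\in E$. The vector $\nu_i$ is an inner normal of $F_i$, so $\langle\nu_i,\nu_j\rangle\le0$ for $i\ne j$. We have $\sum_j\nu_j=0$, and transposing the identity $u=\sum_j\langle\nu_j,u\rangle g_j$ gives $u=\sum_j\langle g_j,u\rangle\nu_j$. If $\langle g_i,u\rangle=\sigma(u)$, then

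$$\xi_i(u)=\sum_j\langle\nu_i,\nu_j\rangle\big(\langle g_j,u\rangle-\langle g_i,u\rangle\big)\ge0 .$$

On $F_i$, however, $\xi_i=-\lambda_i<0$.

(b) For $v\in F_i$ we have $v\ne0$, so $\langle g_i,v\rangle\le0<\sigma(v)$.

(c) The triangle $\Delta$ contains its circumcentre in its interior, so it is acute. □

Consider the lattice $\Lambda=\{u\in E:\xi(u)\in\mathbb Z^{m+1}\}$, which is generated by the differences $g_i-g_j$. Modulo $\Lambda$, a step with $s_j=1$ is the translation by $-g_0$, whichever index is used. The coordinates $\xi_1,\dots,\xi_m$ identify $E/\Lambda$ with $\mathbb R^m/\mathbb Z^m$, and this translation with the rotation by $\omega=(\lambda_1,\dots,\lambda_m)$.

The rotation brings an orbit close to points of $\Lambda$. The next lemma shows that under (F) only the origin can be approached.

**Lemma 2.3** *Assume (F). For every $R$ there are $T_0\in\mathbb N$ and $\rho_0>0$ with the following property. Let $u_{k-T_0},\dots,u_k$ be a $\rho_0$-orbit with $s_j=1$ in the ball of radius $R$. If $\ell\in\Lambda$ and $\|u_k-\ell\|\le\rho_0$, then $\ell=0$.*

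*Proof* For $k-T_0\le j\le k$ put

$$q^{(j)}=\xi(\ell)+\sum_{r=j}^{k-1}e_{i_r}\in\mathbb Z^{m+1},\qquad y_j=\sum_iq_i^{(j)}g_i .$$

The entries of $q^{(j)}$ sum to $k-j$, so $q^{(j)}=\xi(y_j)+(k-j)\lambda$. Also $\|y_j-u_j\|\le(T_0+1)\rho_0$. Choose $T_0$ so that $\xi(y)+T_0\lambda\ge0$ whenever $\|y\|\le R+1$, and let $(T_0+1)\rho_0\le1$. Then $q^{(k-T_0)}\ge0$.

Suppose that $j<k$ and $q^{(j)}\ge0$. If the entry of $q^{(j)}$ with index $i_j$ were zero, (7) would give $\sigma(y_j)-\langle g_{i_j},y_j\rangle\ge\gamma$. For small $\rho_0$ this contradicts (4). Hence $q^{(j+1)}=q^{(j)}-e_{i_j}\ge0$. By induction $q^{(k)}\ge0$. Its entries sum to zero, so $\ell=0$. □

We call $\lambda$ *independent* if its entries are linearly independent over $\mathbb Q$. By Kronecker's theorem, every orbit of the rotation is then dense. We call $\lambda$ *Diophantine* if for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that

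$$\operatorname{dist}(\langle h,\omega\rangle,\mathbb Z)\ge c_\varepsilon\|h\|^{-m-\varepsilon}\qquad\text{for all }h\in\mathbb Z^m\setminus\{0\}.$$

By the Borel–Cantelli lemma, almost every $\lambda$ is Diophantine. The next statement is a classical transference result, whose short proof we include.

**Lemma 2.4** *Let $\lambda$ be Diophantine and $0<\varepsilon<1/m$. For large $N$, every ball of radius $N^{-1/m+\varepsilon}$ in $\mathbb R^m/\mathbb Z^m$ contains one of the points $\omega,2\omega,\dots,N\omega$.*

*Proof* Put $\rho=N^{-1/m+\varepsilon}$ and $H=N^{1/m-\varepsilon/2}$. Take a smooth probability density $\varphi$ supported in the ball, with $|\hat\varphi(h)|\le C_A(1+\rho\|h\|)^{-A}$ for every $A$. Fix a smooth probability density $\psi$ supported in $(0,1)$. Then

$$\frac1N\sum_j\psi(j/N)\varphi(j\omega)=\sum_h\hat\varphi(h)\,\frac1N\sum_j\psi(j/N)e^{2\pi\mathrm ij\langle h,\omega\rangle}.$$

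The term $h=0$ tends to $1$. For $0<\|h\|\le H$ and large $N$ we have $N\operatorname{dist}(\langle h,\omega\rangle,\mathbb Z)\ge N^{\varepsilon/4}$, so by Poisson summation these terms total $O(H^mN^{-A\varepsilon/4})$. The remaining terms total $O(H^m(\rho H)^{-A})$. For large $A$ both errors tend to zero, so the left side is positive. □

## 3 Convergence results

### 3.1 The general minmax problem

In this subsection (N1)–(N3) and (3) are in force. We begin with the usual deterministic steps.

**Theorem 3.1 (Limit law and gain of a power)** *Assume (F), and let $\alpha_k=ck^{-\theta}$.*

*(a) Let $\lambda$ be independent. There is a finite union of polytopes $D\subset E$, depending only on $\Delta$, that contains a neighbourhood of $0$ and whose translates by $\Lambda$ tile $E$. For every run, the empirical distribution of $u_1,\dots,u_K$ converges weakly to the uniform distribution on $D$. For all sufficiently small $\rho>0$,*

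$$\lim_{K\to\infty}\frac{\#\{k\le K:f(x_k)-\bar f\le\rho\alpha_k\}}K=\frac{\rho^m}{m!\,J^2\,\lambda_0\cdots\lambda_m},\qquad J=m!\operatorname{vol}_m\Delta.\tag{8}$$

*In particular, $V_k-\bar f=o(\alpha_k)$.*

*(b) If $\lambda$ is Diophantine, then $V_k-\bar f=O(\alpha_k^{1+1/(m+1)-\varepsilon})$ for every $\varepsilon>0$.*

*Proof* By Lemma 2.2 there is $R$ with $\|x_k-\bar x\|\le R\tau_k$ for all $k$. Take $\rho_0$ from Lemma 2.3. By (6), the points $z_k=u_k+\Lambda$ of the torus satisfy

$$z_{k+1}=z_k-g_0+O(\alp_k).\tag{9}$$

(a) For a nontrivial character $\chi$ of the torus, (9) gives $(1-\chi(-g_0))\sum_{k\le K}\chi(z_k)=o(K)$. Since $\chi(-g_0)\ne1$, Weyl's criterion shows that $(z_k)$ is equidistributed.

Let $Q\subset E$ be an open cube centred at $0$ whose closure embeds in the torus and lies in the ball of radius $\rho_0/2$. By density of the orbits and compactness, there is $T_1$ such that for every $z$ some $r\in\{0,\dots,T_1\}$ satisfies $z+rg_0\in Q+\Lambda$. Take the least such $r$ and the representative $y\in Q$ of $z+rg_0$. Let $\Phi(z)$ be the point reached from $y$ after $r$ exact steps with $s_j=1$.

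The points $z$ for which this construction meets $\partial Q$, or a tie between indices, lie in a finite union $Z$ of compact pieces of hyperplanes. Off $Z$, the point $\Phi(z)$ is a representative of $z$, and $\Phi$ is a translation on each of finitely many polytopes. Hence the closure $D$ of its image tiles $E$ and contains $Q$, and $\Phi$ carries Haar measure to the uniform distribution on $D$.

Let $k\to\infty$ with $z_k$ in a fixed compact set disjoint from $Z$, and let $r,y$ correspond to $z_k$. By (9) and Lemma 2.3, $u_{k-r}=y+o(1)$. In the next $r$ exact steps from $y$ the maximizing index is unique, with a uniform margin. By (6) the run uses the same indices, so $u_k=\Phi(z_k)+o(1)$. As $Z$ is a closed null set, the limit law follows. Any two runs with the same $\Delta$ can be treated with a common $R$, so $D$ depends only on $\Delta$.

By (2), $(f(x_k)-\bar f)/\alpha_k=\sigma(u_k)+o(1)$. The covolume of $\Lambda$ is $J$, so for small $\rho$ the limit in (8) equals $\rho^m\operatorname{vol}_m\{\sigma\le1\}/J$. The map $u\mapsto(\langle g_i-g_0,u\rangle)_{i=1}^m$ has Jacobian $J$. It takes $\{\sigma\le1\}$ to the simplex whose vertices are $(1,\dots,1)/\lambda_0$ and the points with the single nonzero coordinate $-1/\lambda_i$ in position $i$. That simplex has volume $1/(m!\,\lambda_0\cdots\lambda_m)$, which proves (8). Applying (8) at $k$ and at $\lfloor k/2\rfloor$ gives the last assertion.

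(b) Let $N=\lfloor\alpha_k^{-m/(m+1)}\rfloor$, so that $N=o(k)$. By (9),

$$z_{k-N+r}=z_{k-N}-rg_0+O(N\alpha_k),\qquad1\le r\le N .$$

Lemma 2.4 yields $j\in(k-N,k]$ with

$$\operatorname{dist}(u_j,\Lambda)=O(N^{-1/m+\varepsilon}+N\alpha_k)=O(\alpha_k^{1/(m+1)-\varepsilon}).$$

By Lemma 2.3 the same bound holds for $\|u_j\|$. Now apply (2). □

We next determine the exact exponent for almost every step sequence. The number $b$ may be arbitrarily close to $1$.

**Theorem 3.2 (Exact rate)** *Let $b>1$, and let $s_1,s_2,\dots$ be independent and uniformly distributed on $[1,b]$. Let $x_1\ne\bar x$, and let $i_k,w_k$ be Borel functions of $s_1,\dots,s_{k-1}$. Almost surely the following hold.*

*(a) $V_k-\bar f\ge\tau_k(k\log^2k)^{-1/m}$ for all large $k$.*

*(b) Under (F),*

$$V_k-\bar f=O\big(\tau_k((\log k)/k)^{1/m}+\tau_k^2\big),$$

*and the term $\tau_k^2$ can be omitted if $m=d$.*

*Consequently, if (F) holds and either $m=d$ or $\theta\ge1/m$, then*

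$$V_k-\bar f=k^{-\theta-1/m+o(1)}\quad\text{almost surely}.$$

*Proof* By Lemma 2.2 it suffices to fix $R\in\mathbb N$ and prove the assertions almost surely on the event $\mathcal A_R$ that $\|x_k-\bar x\|\le R\tau_k$ for all $k$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $s_1,\dots,s_{k-1}$.

Fix $T$ and a word $\iota=(\iota_0,\dots,\iota_{T-1})$ in the indices $0,\dots,m$. Start at a large time $k$ from a point with $\|x_k-\bar x\|\le R\tau_k$. Take $T$ gradient steps with the prescribed indices $\iota$ and with factors $s=(s^0,\dots,s^{T-1})\in[1,b]^T$. The resulting rescaled point is

$$\Psi_\iota(s)=u_k-\sum_{r<T}s^rg_{\iota_r}+\mathcal E_\iota(s),\tag{10}$$

where the supremum norm and the Lipschitz constant of $\mathcal E_\iota$ are uniformly $O(\tau_k)$. Indeed, by induction the intermediate points lie within $O(\tau_k)$ of $\bar x$ and are $O(\tau_k)$-Lipschitz functions of $s$. By (N1) the same bounds hold for the differences $\nabla f_i-g_i$ at these points. Finally, $\tau_{k+r}/\tau_{k+T}=1+O(\tau_k)$.

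(a) By Lemma 2.1(b), choose $T$ so that on $\mathcal A_R$ every word of length $T$ used at a large time contains all indices. In such a word select one occurrence of each of $1,\dots,m$, and fix the other coordinates of $s$. The vectors $g_1,\dots,g_m$ form a basis of $E$. So by (10), $\Psi_\iota$ is uniformly bi-Lipschitz in the $m$ selected coordinates, and the set where $\|\Psi_\iota\|\le\rho$ has measure $O(\rho^m)$.

Conditioning on $\mathcal F_k$ and summing over the words gives

$$\mathbb P\big(\mathcal A_R\cap\{\|u_{k+T}\|\le\rho\}\big)\le C\rho^m .$$

By the Borel–Cantelli lemma and (2), eventually $f(x_k)-\bar f\ge\tau_k(k\log^2k)^{-1/m}$. Almost surely no iterate equals $\bar x$, because from $x_k\ne\bar x$ at most one value of $s_k$ leads to $\bar x$. Since the bound decreases to zero, (a) follows.

(b) Call $u\in E$ *good* if for every $R'$ there are a neighbourhood $U$ of $u$ and constants $T,k_0,c_1>0$ such that

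$$\mathbb P\Big(\min_{k\le j\le k+T}\|u_j\|\le\rho\ \Big|\ \mathcal F_k\Big)\ge c_1\rho^m\qquad(0<\rho\le1)\tag{11}$$

whenever $k\ge k_0$, $u_k\in U$ and $\|x_k-\bar x\|\le R'\tau_k$. We show in three steps that every point is good.

*Step 1.* Suppose that an exact orbit leads from $u$ to $0$, has steps $s^*\in(1,b)^T$, uses every index, and has a unique maximizing index at each step. We claim that $u$ is good.

Let $\iota$ be the word of this orbit. By (6), the actual run follows $\iota$ if $k$ is large, $u_k$ is close to $u$, and $s$ lies in a small cube around $s^*$. Select $m$ coordinates as in (a), and restrict the others to a much smaller cube. In the selected coordinates, (10) is an invertible affine map that vanishes near the centre of the cube, plus a map with small supremum norm and small Lipschitz constant. By the contraction principle, $\Psi_\iota$ has a zero in the concentric cube of half the size. On a ball around this zero, of radius proportional to $\rho$, we have $\|\Psi_\iota\|\le\rho$. Fubini's theorem gives (11).

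*Step 2.* Almost every $u$ is good.

Write $u=\sum_iq_ig_i$ with $q=\xi(u)+S\lambda$. If $S$ is large, there are integers $N_i\ge1$ with $q_i/N_i\in(1,b)$. Run an exact orbit from $u$, taking the step $q_i/N_i$ whenever the index $i$ is chosen. When each index $i$ has been used $N_i-r_i$ times, the position is

$$\sum_i\frac{r_i}{N_i}\,q_ig_i .$$

As long as $r\ge0$ and $r\ne0$, (7) shows that every maximizing index has $r_i>0$. Therefore the orbit reaches $0$ after $\sum_iN_i$ steps, having used every index.

A tie between indices $i\ne j$ requires $r_i,r_j>0$ and

$$\sum_l\frac{r_l}{N_l}\langle g_i-g_j,g_l\rangle\,q_l=0 .$$

This defines a proper hyperplane in $q$, because $g_i-g_j$ cannot be orthogonal to both $g_i$ and $g_j$. There are countably many such hyperplanes, and $(u,S)\mapsto q$ is a linear isomorphism. So for almost every $u$ there are arbitrarily large $S$ that avoid them all, and Step 1 applies.

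*Step 3.* Every $u$ is good.

First, (6) gives the following rule. If for each maximizing index $i$ at a point $v$ there is $s\in(1,b)$ such that $v-sg_i$ is good, then $v$ is good. Indeed, from a point near $v$ the run uses one of these indices, and it then enters the corresponding neighbourhood with probability bounded below.

By Lemma 2.1 there is $T$ such that all exact orbits of length $T$ from $u$ use every index. For each word containing every index, the affine map $s\mapsto u-\sum_rs^rg_{\iota_r}$ is onto $E$. By Step 2 we can choose one $s\in(1,b)^T$ whose images under all these maps are good. Backward induction along the finitely many exact orbits from $u$ with steps $s$ shows that $u$ is good.

By compactness, (11) now holds with common constants whenever $\|x_k-\bar x\|\le R\tau_k$. For large $k$, the interval $(k/2,k]$ contains at least $k/(3T)$ consecutive blocks of $T$ steps. Successive conditioning gives

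$$\mathbb P\Big(\mathcal A_R\cap\Big\{\min_{k/2<j\le k}\|u_j\|>\rho\Big\}\Big)\le(1-c_1\rho^m)^{k/(3T)}.$$

For $\rho^m=C(\log k)/k$ with large $C$, these probabilities are summable. The Borel–Cantelli lemma and (2) prove (b). When $m=d$, the remainder in (2) is $O(\tau_j^2\|u_j\|^2)$ and is absorbed by the first term. □

Condition (F) depends on the metric, and a suitable metric can be computed from a preliminary run. It is the second-moment metric familiar from the online Newton step [13].

**Proposition 3.1** *For a run with $\alpha_k=ck^{-\theta}$ put $B=\eta I+K^{-1}\sum_{k\le K}w_kw_k^\top$. If $\eta>0$ is sufficiently small and then $K$ is sufficiently large, the function $x\mapsto f(B^{-1/2}x)$ has a nondegenerate minimizer with the same $m$ and $\lambda$, and it satisfies (F).*

*Proof* Nondegeneracy and the multipliers are invariant under invertible linear changes of variables. Summing the steps in (6) gives $\sum g_{i_k}=o(K)$, the sum being taken over the $k\le K$ with $i_k\le m$. Applying $\xi$ shows that the frequency of the index $i$ tends to $\lambda_i$. Hence $B\to\eta I+G$, where $G=\sum_i\lambda_ig_ig_i^\top$ is invertible on $E$.

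The outer products of the $m+1$ vectors $\sqrt{\lambda_i}\,(1,G^{-1/2}g_i)$ sum to the identity of $\mathbb R\times E$, so these vectors are orthonormal. Thus $\langle g_i,G^{-1}g_j\rangle=-1$ for $i\ne j$. For small $\eta$ and large $K$, the new gradients $B^{-1/2}g_i$ therefore have negative mutual inner products, and Proposition 2.1(b) applies. □

*Remark 3.1* For constant steps and affine $f_i$, the iteration near $\bar x$ is a translate of an error diffusion map. For non-obtuse simplices, the existence of an absorbing tile for that map is due to Adler, Nowicki, Świrszcz, Tresser and Winograd [2]; see also [1]. Our proofs do not use their theorem.

### 3.2 Special case I: three active targets

Let $f_i=\mathcal T_i+a_i$, where $a_i\in\mathbb R$ and $\mathcal T_i=\|\cdot\|\,\square\,\phi_i$. Here $\phi_i$ is proper, convex and lower semicontinuous, and the infimal convolution is assumed to be finite and exact. This is the form of the perturbed minimal time functions of [11] for the Euclidean gauge. When $\phi_i$ is the indicator function of a closed convex target, $\mathcal T_i$ is the distance to it, and the condition $\mathcal T_i(\bar x)<\phi_i(\bar x)$ means that $\bar x$ lies outside the target.

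**Corollary 3.1** *Suppose that exactly three functions are active at $\bar x$, that $\mathcal T_i(\bar x)<\phi_i(\bar x)$ for these, and that (N2) holds. If $d>2$, assume also (N3) and $\theta<1$.*

*(a) For $\alpha_k=ck^{-\theta}$ and Diophantine $\lambda$, one has $V_k-\bar f=O(k^{-4\theta/3+\varepsilon})$ for every $\varepsilon>0$.*

*(b) In the setting of Theorem 3.2, if $d=2$ or $\theta\ge1/2$, then almost surely $V_k-\bar f=k^{-\theta-1/2+o(1)}$.*

*Proof* Each $\mathcal T_i$ is convex and 1-Lipschitz. Let $i$ be active, and let $y(x)$ attain the infimum defining $\mathcal T_i(x)$. For $x$ near $\bar x$, the distance $\|x-y(x)\|$ is bounded away from zero. Otherwise lower semicontinuity would give $\phi_i(\bar x)\le\mathcal T_i(\bar x)$.

Thus $\mathcal T_i$ is touched from above at each such $x$ by $\|\cdot-y(x)\|+\phi_i(y(x))$, whose Hessian near $x$ is uniformly bounded. Being convex and locally semiconcave, $\mathcal T_i$ has a Lipschitz gradient near $\bar x$. This gradient agrees with that of the touching function, so it is a unit vector. Hence (N1) holds, and Proposition 2.1(c) gives (F). Apply Theorems 3.1 and 3.2. □

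*Remark 3.2* For distances to targets with $a_i=0$, the optimal dual vectors of [11, Theorem 3.7] are $\bar y_i^*=\lambda_ig_i$. The dual solution therefore determines the rotation, the tile and the constant in (8).

### 3.3 Special case II: the classical Sylvester problem

Let $p_0,\dots,p_n\in\mathbb R^d$, and put $r(x)=\max_i\|x-p_i\|$ and $\bar r=\min r=r(\bar x)$. The *support points* are those at distance $\bar r$ from $\bar x$. The Bădoiu–Clarkson iteration starts at one of the $p_i$ and sets

$$x_{k+1}=x_k+\frac{p_{i_k}-x_k}{k+1},\qquad\|x_k-p_{i_k}\|=r(x_k).\tag{12}$$

This is (1) for $f_i=\|\cdot-p_i\|^2/2$, and its active gradients are $g_i=\bar x-p_i$.

**Lemma 3.1** *Let $2\le m\le d$. Consider the map that sends an affinely independent $(m+1)$-tuple in $\mathbb R^d$ to the barycentric coordinates of its circumcentre. Under this map, preimages of null sets are null.*

*Proof* The map is rational. It suffices to show that its image has interior points: by Sard's theorem it is then a submersion somewhere, and hence outside a proper algebraic subset.

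Let $G_0$ be the Gram matrix of a regular simplex inscribed in the unit sphere. On symmetric matrices with zero diagonal, consider the linear map $A\mapsto A\lambda$. For uniform $\lambda$ it is onto, because $y_i+y_j=0$ for all $i\ne j$ forces $y=0$ when $m\ge2$.

So for every $\lambda$ close to uniform there is a small such $A$ with $(G_0+A)\lambda=0$. The matrix $G_0+A$ has unit diagonal and is positive semidefinite of rank $m$. It is the Gram matrix of a simplex whose circumcentre has barycentric coordinates $\lambda$. □

**Theorem 3.3** *For almost every $(p_0,\dots,p_n)$ the following holds. If there are $m+1\ge3$ support points and (F) is satisfied, then every run of (12) obeys*

$$\min_{j\le k}r(x_j)-\bar r=k^{-1-1/m+o(1)}.$$

*With three support points, (F) is automatic and the rate is $k^{-3/2+o(1)}$.*

*Proof* The centre $\bar x$ lies in the relative interior of the convex hull of some affinely independent support points, and it is their circumcentre. For almost every configuration, no further point lies on the smallest sphere through an affinely independent subset. Hence (N2) holds. Strong convexity gives (N3), and by Lemma 3.1 we may assume that $\lambda$ is Diophantine.

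The iterates stay in the convex hull of the data, so the subgradients are bounded. As at the start of the proof of Lemma 2.2, $x_k\to\bar x$, and eventually only support points are chosen.

The vector $k(x_k-\bar x)$ is a sum of $k$ terms of the form $p_i-\bar x$. Its component orthogonal to $E$ is eventually constant. Its projection $y_k=kP(x_k-\bar x)$ eventually satisfies $y_{k+1}=y_k-g_{i_k}$. For active $i$,

$$f_i(x)-\bar f=\langle g_i,x-\bar x\rangle+\tfrac12\|x-\bar x\|^2,$$

so $(y_k)$ is eventually an exact orbit. It is bounded by Lemma 2.1(a), and therefore

$$\sigma(y_k)/k\le f(x_k)-\bar f\le\sigma(y_k)/k+O(k^{-2}).$$

The quantities $f-\bar f$ and $r-\bar r$ are comparable on bounded sets. Lemmas 2.3 and 2.4 provide $j\in(k/2,k]$ with $\|y_j\|=O(k^{-1/m+\varepsilon})$. This proves the upper bound.

For the lower bound, let $N_l$ count the occurrences of the non-support point $p_l$ in the sum, and let $j$ count all occurrences of support points. Modulo $\Lambda$, the point $y_k$ equals

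$$Y_j=\sum_{l>m}N_lP(p_l-\bar x)-jg_0 .$$

Fix the set of support indices, the integers $N_l$ and a rational $\varepsilon>0$. We claim that almost everywhere $\operatorname{dist}(Y_j,\Lambda)\ge j^{-1/m-\varepsilon}$ for all large $j$, and $Y_j\notin\Lambda$ whenever $j+\sum_lN_l>0$.

If all $N_l$ vanish, the set of $\omega$ with $j\omega$ within $Cj^{-1/m-\varepsilon}$ of $\mathbb Z^m$ has measure $O(j^{-1-m\varepsilon})$. The claim follows from the Borel–Cantelli lemma and Lemma 3.1. If some $N_l>0$, vary only $p_l$ inside the optimal ball. This leaves $\bar x$, $P$, $g_0$ and $\Lambda$ fixed, and the exceptional set for $j$ again has measure $O(j^{-1-m\varepsilon})$. In both cases $Y_j\in\Lambda$ occurs only on a null set.

Only countably many choices were fixed, and along every run the $N_l$ are eventually constant. So no iterate equals $\bar x$, and $f(x_k)-\bar f\ge\delta k^{-1-1/m-\varepsilon}$ for large $k$. □

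*Remark 3.3* By Lemma 3.1, Theorem 3.1(b) also applies to the unsquared distances for almost every point set with $m\ge2$ that satisfies (F). For a fixed number of independent standard Gaussian points and $d\to\infty$, the normalized Gram matrix tends to the identity. Their simplex is then nearly regular, so (F) holds with probability tending to one.

## 4 Examples and counterexamples

We first show that a geometric hypothesis is necessary.

**Theorem 4.1** *Let $m\ge2$, and let $\hat g_0,\dots,\hat g_m\in\mathbb R^m$ be affinely independent. Suppose that the facet $\hat F=\operatorname{conv}\{\hat g_0,\dots,\hat g_{m-1}\}$ contains $0$ in its relative interior, with independent barycentric coordinates, and that it satisfies (F) in its span $H$. Suppose also that the orthogonal projection of $\hat g_m$ onto $H$ lies outside $\hat F$.*

*Then there are $b_0>1$ and a neighbourhood of $(\hat g_i)$ with the following property. For every nondegenerate problem whose active gradients lie in this neighbourhood, up to a linear isometry, and all steps (3) with $b\le b_0$,*

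$$\liminf_{k\to\infty}\frac{f(x_k)-\bar f}{\alpha_k}>0 .$$

*Proof* Let $\nu$ be the unit normal of $H$ with $a=\langle\hat g_m,\nu\rangle>0$. After a small rotation we have $\langle g_i,\nu\rangle=-\epsilon$ for all $i<m$. Here $\epsilon>0$ by (N2), and $\epsilon$ tends to zero as the neighbourhood shrinks. Write $u_k=y_k+h_k\nu$ with $y_k\in H$. We take $b_0\le2$ and consider only large $k$.

Call a step *ordinary* if $i_k<m$. In such a step $0\le h_{k+1}-h_k\le3\epsilon$, and $y_k$ moves as in an $o(1)$-orbit for the projections of $g_0,\dots,g_{m-1}$ onto $H$. Lemma 2.1(a) gives $\kappa,R_0>0$, valid throughout a small neighbourhood, such that $D_k=\max\{\|y_k\|-R_0,0\}$ satisfies

$$D_{k+1}\le\max\{D_k-\kappa,0\}$$

in ordinary steps. In the other steps, $h_k$ decreases by at least $3a/4$ and $D_k$ increases by at most a constant $C$.

By separation there is $y^*\in H$ with $\langle\hat g_m-\hat g_i,y^*\rangle>0$ for all $i<m$. Scale it so that $\|y^*\|<\rho_0/2$, where $\rho_0$ and $T_0$ come from Lemma 2.3 for $\hat F$ and $R_0$. Choose $\eta\in(0,\rho_0/2)$ and the neighbourhood so small that all $\langle g_m-g_i,y+h\nu\rangle$, $i<m$, exceed a positive constant when $\|y-y^*\|\le\eta$ and $h\ge-2\eta$. No ordinary step starts from such a point.

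Choose $T$ so that any $T-T_0$ consecutive points of the rotation belonging to $\hat F$ are $\eta/2$-dense. Along a string of ordinary steps that starts with $D_k=0$, the points $y_j$ form an $\eta'$-orbit for $\hat F$ with unit steps. Shrinking the neighbourhood and $b_0-1$ makes $\eta'$ arbitrarily small. If the string has $T+1$ steps, Lemma 2.3 places one of their starting points within $\eta$ of $y^*$. Since $h_j$ does not decrease along the string, we conclude:

$$\text{if }D_k=0\text{ and }h_k\ge-2\eta,\text{ then at most }T\text{ ordinary steps follow in succession.}\tag{13}$$

Fix $\beta>0$ with $\beta C\le a/4$ and $\beta\kappa\le\eta/2$. Shrink the neighbourhood until

$$3\epsilon\le\beta\kappa,\qquad3\epsilon(T+2)\le\min\{\eta/2,\,a/4\}.$$

Put $L_k=h_k+\beta D_k$. A step that is not ordinary lowers $L_k$ by at least $a/2$. An ordinary step raises it by at most $3\epsilon$, and does not raise it if $D_k\ge\kappa$. If $L_k\ge-3\eta/2$ and $D_k<\kappa$, then $h_k\ge-2\eta$, and (13) applies after one ordinary step.

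Hence a string of ordinary steps during which $L_k\ge-3\eta/2$ is finite and raises $L_k$ by at most $3\epsilon(T+1)\le a/4$. It follows that $L_k$ falls below $-3\eta/2$ at some time. Afterwards it never exceeds $-3\eta/2+3\epsilon(T+2)\le-\eta$. Thus eventually $h_k\le-\eta$, so $\|u_k\|\ge\eta$, and (2) completes the proof. □

*Example 4.1 (Four points in $\mathbb R^3$)* Take unit vectors $\hat g_0,\hat g_1,\hat g_2$ on the equator that form an acute triangle with independent multipliers. Such a triangle exists by Lemma 3.1. Let $\hat g_3$ be a unit vector in the open upper hemisphere whose projection lies outside this triangle. Move the first three vectors slightly into the lower hemisphere, call the four resulting unit vectors $g_i$, and put $p_i=-g_i$.

This Sylvester problem is nondegenerate, and Theorem 4.1 applies to it and to all nearby configurations. On this open set the error of (1) with $\alpha_k=ck^{-\theta}$ is eventually bounded below by a positive multiple of $\alpha_k$. The same holds for (12), because the proof applies equally to its exact orbit $(y_k)$.

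*Example 4.2 (Obtuse simplices)* Consider a simplex with an obtuse dihedral angle whose facets are all non-obtuse, for instance any obtuse triangle. Let $\hat F$ be one of the two facets at that angle. The altitude onto $\hat F$ has its foot outside $\hat F$. Translate the simplex so that $0$ is a relative interior point of $\hat F$ with independent coordinates. Theorem 4.1 then yields an open set of translates $\Delta$ for which there is no gain.

Every simplex with an obtuse angle has a face of this kind, possibly the simplex itself. So a class of shapes that is closed under passing to faces, and has the gain for almost all multipliers, contains only non-obtuse simplices.

*Example 4.3 (Resonance)* Some arithmetic hypothesis is needed in Theorem 3.1. Let $f(x)=|x|$, $\alpha_k=ck^{-\theta}$ and $x_1=\sum_{j\ge1}(-1)^{j-1}\alpha_j$. Then

$$|x_k|=\alpha_k-\alpha_{k+1}+\alpha_{k+2}-\cdots\ge\alpha_k/2$$

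for all $k$, by convexity of the sequence $(\alpha_k)$. Here $\lambda=(1/2,1/2)$, as in every unweighted Euclidean location problem with two active targets.

*Example 4.4 (The seven squares of [11, Example 4.3])* The optimal circle touches three squares, at the corners $(-7,7)$, $(0,-4)$ and $(6,2)$. Its centre is $(-19/18,55/18)$, and $\lambda=(219,97,170)/486$. Corollary 3.1(b) gives the exact rate $k^{-3/2+o(1)}$ for almost all steps in any band with $\theta=1$, and $k^{-1+o(1)}$ for $\theta=1/2$.

The multipliers are rational, so Theorem 3.1 does not cover these exact data. By Lemma 3.1 it applies after almost every small displacement of the squares. The counts reported in [11, Table 4] for the accuracy $10^{-4}$ are 918 and 70,752. An error equal to the step size would require $10^4$ and $10^8$ iterations. The reported counts agree with the presence of a gain, although two runs cannot test its exponent.

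## 5 Conclusions

At a nondegenerate solution that satisfies the facet condition, the step size does not limit the accuracy of the subgradient method. For steps $ck^{-\theta}$ as in (3) and Diophantine multipliers, the best value gains a power of $k$. The gain is exactly $k^{-1/m+o(1)}$ for almost all steps in a band, if $m=d$ or $\theta\ge1/m$, and for the Bădoiu–Clarkson iteration on almost all data with $m\ge2$. Without the facet condition there may be no gain.

Two questions remain open. For curved functions and the deterministic rule $ck^{-\theta}$ we have proved only an upper bound. For instance, with three active targets in the plane, Diophantine multipliers and $\theta=1$, we obtain the exponent $4/3$, whereas Theorems 3.2 and 3.3 suggest $3/2$. Also, (F) is a sufficient condition, and we do not have a characterization of the individual simplices for which a gain occurs.
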